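# The Minimax Error of Bounded Statistics under $l_p$ Sensitivity and Pure Differential Privacy in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistic with known bounds and known $l_p$ global sensitivity can be released with pure $\epsilon$-differential privacy (DP) by Liu's truncated generalized Gaussian (GG) mechanism. We determine how far this mechanism can be improved in high dimensions. Let the statistic lie in $[-1,1]^r$ and have $l_p$ sensitivity $\Delta$, where $1<p\le\infty$. Let $r\to\infty$ with $\epsilon$ and $\lambda=\epsilon/(\Delta r^{1-1/p})$ fixed, and consider all mechanisms that use only the value of the statistic, its bounds and its sensitivity. For every continuous loss averaged over coordinates, we prove that their minimax risk converges to the value $R(\lambda)$ of a variational problem for one pair of scalar random variables. For squared error, we solve this problem exactly when $p=\infty$ and $\lambda$ is below an absolute constant. For finite $p$, we show that $1-R(\lambda)$ is asymptotic to an explicit multiple of $\lambda^{2p/(2p-1)}$ as $\lambda\to0$. At $p=2$ this gain over releasing nothing is about $2.48\lambda^{4/3}$, whereas independent perturbation and $K$-norm noise gain at most $\lambda^2$ after any post-processing. The optimal mechanism is not claimed to be computationally efficient.

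## 1 Introduction

Many statistics that a data curator wants to publish, such as proportions and average scores, have public bounds. Differential privacy (DP) [1] requires that they be perturbed, and a mechanism may use the bounds to reduce the damage. Liu [3] studied this setting for a vector of statistics with given $l_p$ global sensitivity (GS). That paper considers three routes to pure $\epsilon$-DP: the truncated generalized Gaussian (GG) mechanism, the boundary inflated truncated (BIT) GG mechanism, and the Exponential mechanism [2] whose utility is minus the $p$th power of the Minkowski distance. All three perturb the coordinates independently. The paper also points out that the Exponential mechanism is conservative in the budget it reserves for its normalizing constant. It does not determine the smallest error that the bounds and the GS allow.

Exactly optimal mechanisms are known for a single statistic [4, 5]. In high dimensions, the $K$-norm mechanism, projection and packing arguments determine the error of linear queries up to constant or polylogarithmic factors [6, 7, 8]. Dong, Su and Zhang [9] use Fisher information to obtain sharp constants for additive noise on an unbounded domain. Information-theoretic descriptions of the tradeoff exist for Hamming distortion [10] and for histograms with a fixed number of cells [11]. To our knowledge, no exact limit was known for a high-dimensional bounded statistic with given $l_p$ GS when the error is comparable to the range. This is the regime in which the bounds matter.

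In this paper, we find that limit for every $1<p\le\infty$ and every continuous coordinatewise loss. As in [3], a mechanism sees the data only through the statistic, and we take the bounds to be the same for all coordinates. The limit is a rate-distortion problem whose constraint says that moving the input a short distance cannot destroy much of its mutual information with the output. For squared error and finite $p$, the formula shows that independent perturbation and $K$-norm noise overspend the privacy budget by an unbounded factor as the effective budget tends to zero. For large effective budgets and $p$th power loss, it shows that the GG shape is asymptotically optimal.

The mechanism that attains the limit extends a likelihood from typical inputs to all inputs by McShane's formula [14]. Borgs, Chayes, Smith and Zadik [12] used such an extension to enlarge the domain of any private algorithm at the price of doubling $\epsilon$. An envelope construction also appears in Fitzsimons's work on pure-DP query release [13]. An exact limit leaves no room for a constant-factor loss. We show that the constraint arising in our lower bound also makes the cost of normalization negligible.

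Section 2 states the limit theorem and describes the mechanism. Section 3 evaluates the limit for squared error. Section 4 compares it with the GG and $K$-norm mechanisms, and Section 5 discusses its scope. The proofs are in the Appendix.

## 2 Minimax Risk of Bounded Statistics

### 2.1 differential privacy and $l_p$ global sensitivity

Throughout, $1<p\le\infty$ and $1/p+1/q=1$. We rescale the common bounds to $J=[-1,1]$ and write $\mathrm{cl}(x)$ for the point of $J$ nearest to $x$. For $\mathbf v\in\mathbb R^r$, let $|\mathbf v|_p=r^{-1/p}\|\mathbf v\|_p$. This normalized norm is nondecreasing in $p$. The loss $\ell:J\times J\to[0,\infty)$ is continuous.

**Definition 1.** A Markov kernel $M$ from $J^r$ to $J^r$ is a *mechanism of $\epsilon$-DP for $l_p$ GS $\Delta$* if
$$M(Q\mid\mathbf s)\le e^\epsilon M(Q\mid\mathbf s')\quad\text{for all events }Q\text{ and all }\mathbf s,\mathbf s'\in J^r\text{ with }\|\mathbf s-\mathbf s'\|_p\le\Delta. \tag{1}$$
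The *effective budget* is $\lambda=\epsilon/(\Delta r^{1/q})$, and the minimax risk is
$$R_r(\epsilon,\lambda)=\inf_M\ \sup_{\mathbf s\in J^r}\ \mathrm E_{\mathbf Y\sim M(\cdot\mid\mathbf s)}\ \frac1r\sum_{k=1}^r\ell(s_k,Y_k).$$

Eqn (1) holds exactly when $M$ gives $\epsilon$-DP for every query with these bounds and with $l_p$ GS at most $\Delta$. For bounds $[c_0,c_1]$ and GS $\Delta_p$ in the original units, $\lambda=\epsilon(c_1-c_0)/(2\Delta_pr^{1/q})$. Cutting the segment from $\mathbf s$ to $\mathbf s'$ into steps of length at most $\Delta$ shows that Eqn (1) implies
$$M(Q\mid\mathbf s)\le\exp(\epsilon+\lambda r|\mathbf s-\mathbf s'|_p)\,M(Q\mid\mathbf s')\quad\text{for all }\mathbf s,\mathbf s'\in J^r. \tag{2}$$
Conversely, Eqn (1) holds if the log-probabilities are $\lambda r$-Lipschitz for $|\cdot|_p$.

### 2.2 stable pairs and the limit of the minimax risk

We write $H$ for entropy and $I$ for mutual information, both in nats, and use their standard properties [16, 17].

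**Definition 2.** A pair of real random variables $(S,Y)$ with $S\in J$ and $I(S;Y)<\infty$ is *$\lambda$-stable* if
$$I(S;Y)\le I(S';Y)+\lambda\|S-S'\|_{L^p} \tag{3}$$
for every real random variable $S'$ jointly distributed with $(S,Y)$. Put
$$R(\lambda)=\sup_\mu\ \inf\{\mathrm E\,\ell(S,Y):\ S\sim\mu,\ Y\in J,\ (S,Y)\text{ is }\lambda\text{-stable}\}, \tag{4}$$
where $\mu$ ranges over the laws on $J$.

The variable $S'$ may depend on $Y$. Thus an observer who knows $Y$ and moves $S$ by $t$ in $L^p$ can destroy at most $\lambda t$ nats. The choice $S'=0$ gives $I(S;Y)\le\lambda$, which corresponds to the familiar packing and information bounds [6, 15].

**Lemma 3.** (a) It suffices to check Eqn (3) for $S'$ taking finitely many values in $J$. (b) If $(S,Y)$ is $\lambda$-stable, so is $(S,g(Y))$ for every measurable $g$. In particular, $Y$ may be taken finitely valued in Eqn (4).

The proof is in Appendix A. Our main result is the following.

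**Theorem 4.** For every $1<p\le\infty$, every continuous loss $\ell$, and all fixed $\epsilon,\lambda>0$,
$$\lim_{r\to\infty}R_r(\epsilon,\lambda)=R(\lambda).$$

Appendix B proves the lower bound. The next two subsections construct the mechanism for the upper bound, whose proof is completed in Appendix E.

### 2.3 envelope mechanism of $\epsilon$-DP

For a law $\mu$ and a channel $W(y\mid s)$, let $\mu\otimes W$ denote the joint law of input and output. We first show that stable pairs can be taken smooth, and that stability then controls the score (Appendix C).

**Lemma 5.** For every law $\mu$ on $J$ and every $\eta>0$, there are a finite set $\mathcal Y\subset J$ and a channel $W(y\mid s)$ from $J$ to $\mathcal Y$, positive and smooth in $s$, such that $(S,Y)\sim\mu\otimes W$ is $\lambda$-stable and
$$\|\partial_s\log W(Y\mid S)\|_{L^q}\le\lambda,\qquad \mathrm E\,\ell(S,Y)<R(\lambda)+\eta.$$

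Applying $W$ independently to each coordinate gives $P(\mathbf y\mid\mathbf s)=\prod_kW(y_k\mid s_k)$. This need not satisfy Eqn (1), because Lemma 5 controls the score only on average. We keep $P$ on typical pairs and replace it elsewhere.

Let $\mu_{\mathbf s}$ be the empirical law of the $s_k$, and let $\nu_{\mathbf s,\mathbf y}$ be that of the pairs $(s_k,y_k)$. Let $d$ be the Wasserstein-1 distance, which metrizes weak convergence on $J$ and on $J^2$.

**Definition 6.** Given $\mu$, $W$ and $a>0$, a pair $(\mathbf s,\mathbf y)\in J^r\times\mathcal Y^r$ is *typical* if $d(\nu_{\mathbf s,\mathbf y},\mu\otimes W)<a$. For $\lambda'>\lambda$, the *envelope* of $P$ is
$$w(\mathbf y\mid\mathbf s)=\sup\{P(\mathbf y\mid\mathbf u)\,e^{-\lambda'r|\mathbf u-\mathbf s|_p}:\ (\mathbf u,\mathbf y)\text{ is typical}\},$$
where an empty supremum is $0$.

For each $\mathbf y$, either $w(\mathbf y\mid\cdot)$ vanishes identically or its logarithm is $\lambda'r$-Lipschitz. Stability ensures that the envelope adds almost no mass (Appendix D).

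**Lemma 7.** Let $\mu$ and $W$ be as in Lemma 5, and let $\lambda'>\lambda$. There is $a>0$, independent of $r$, such that

(a) $w(\mathbf y\mid\mathbf s)=P(\mathbf y\mid\mathbf s)$ whenever $(\mathbf s,\mathbf y)$ is typical;

(b) $\sup_{\mathbf s\in J^r}\sum_{\mathbf y}(w(\mathbf y\mid\mathbf s)-P(\mathbf y\mid\mathbf s))_+\to0$ as $r\to\infty$.

The appropriate channel depends on $\mu_{\mathbf s}$, so it must be selected privately. Fix $\eta$ and $\lambda'$. For each $\mu$, take $W$ and $a$ from Lemmas 5 and 7. The map $\mu'\mapsto\mu'\otimes W$ is weakly continuous, so there is $\alpha>0$ such that
$$d(\mu',\mu)<2\alpha\ \Longrightarrow\ d(\mu'\otimes W,\mu\otimes W)<\frac a2\quad\text{and}\quad\int\ell\,\mathrm d(\mu'\otimes W)<R(\lambda)+\eta. \tag{5}$$
By compactness, finitely many balls $\{\mu':d(\mu',\mu_j)<\alpha_j\}$ cover all laws on $J$. This cover does not depend on $r$. Write $W_j,a_j,P_j,w_j$ for the objects attached to $\mu_j$.

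**Definition 8.** Let $\pi_j(\mathbf s)$ be probabilities proportional to $\exp\{-\sqrt r\,(d(\mu_{\mathbf s},\mu_j)-\alpha_j)_+\}$. The *envelope mechanism* draws $(j,\mathbf y)$ with probability
$$\frac{\pi_j(\mathbf s)\,w_j(\mathbf y\mid\mathbf s)}{Z(\mathbf s)},\qquad Z(\mathbf s)=\sum_{j,\mathbf y}\pi_j(\mathbf s)\,w_j(\mathbf y\mid\mathbf s), \tag{6}$$
and releases $\mathbf y$.

### 2.4 Connection with the Exponential Mechanism

Eqn (6) is an Exponential mechanism with utility $\log(\pi_jw_j)$. The usual analysis [2, 12] charges as much privacy for $Z$ as for the numerator. Here the charge for $Z$ is negligible (Appendix E).

**Lemma 9.** As $r\to\infty$, $Z\to1$ uniformly on $J^r$, and the Lipschitz constant of $\log Z$ for $|\cdot|_p$ is $o(r)$. The worst-case risk of the envelope mechanism is at most $R(\lambda)+\eta+o(1)$.

## 3 Squared Error at Small Effective Budgets

In this section $\ell(s,y)=(s-y)^2$. Releasing the midpoint $\mathbf 0$ has worst-case risk $1$, so $1-R(\lambda)$ is the gain from using the data. Define
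$$C(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)=\sum_{n\ge1}\frac{\rho^{2n}}{2n(2n-1)}. \tag{7}$$
For $p<\infty$ and $u\in[0,1]$, define
$$\varphi(u)=\min_{z\in J}\{u(1+z)^p+(1-u)(1-z)^p\}. \tag{8}$$
For $0<u<1$ this equals $2^p(u^{1-q}+(1-u)^{1-q})^{1-p}$. Finally, put
$$A_p=\frac12\Big(\int_0^1\varphi'(u)^2\,\mathrm du\Big)^{1/2},\qquad \kappa_p=\frac q{q+1}\Big(\frac2{q+1}\Big)^{1/q},\qquad B_p=\kappa_pA_p^{-1/p}.$$

**Theorem 10.** For squared error, the following hold.

(a) If $p=\infty$, there is an absolute constant $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$,
$$R(\lambda)=1-\rho^2,\quad\text{where }\rho>0\text{ solves }C(\rho)=\lambda.$$

(b) If $1<p<\infty$, then as $\lambda\to0$,
$$1-R(\lambda)=(1+o(1))\,(\lambda/B_p)^{2p/(2p-1)}.$$

The proof is in Appendix F. At $p=2$ we have $\varphi(u)=4u(1-u)$ and $A_2=2/\sqrt3$, so
$$1-R(\lambda)\sim\tfrac94\left(\tfrac43\right)^{1/3}\lambda^{4/3}\approx2.48\,\lambda^{4/3}.$$

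The classical choice $S'=0$ bounds the gain only by $2\lambda$. For finite $p$, the sharp bound comes from an $S'$ that differs from $S$ with small probability and removes only part of the information.

## 4 Comparison with the GG and $K$-norm Mechanisms

The next lemma limits the gain of the standard mechanisms (Appendix G).

**Lemma 11.** Fix $\epsilon$ and $\lambda$, and consider either kind of mechanism:

(a) each $s_k$ passes independently through its own channel, and the combined output satisfies Eqn (1);

(b) noise is added to $\mathbf s$, and its log-density on $\mathbb R^r$ is $(\epsilon/\Delta)$-Lipschitz for $\|\cdot\|_p$.

After any post-processing, the worst-case mean squared error is at least $1-\lambda^{\min(2,q)}-o(1)$ as $r\to\infty$.

Part (a) covers the three mechanisms of [3], with any order and any scale that satisfies Eqn (1). Part (b) covers $K$-norm noise [6], including when it is followed by projection.

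For finite $p$, we have $2p/(2p-1)=2q/(q+1)<\min(2,q)$. These mechanisms therefore obtain a vanishing fraction of the optimal gain when $r\to\infty$ and then $\lambda\to0$. At $p=2$, a small gain $g$ costs them $\lambda\ge g^{1/2}$, whereas $\lambda\approx0.51\,g^{3/4}$ is necessary and sufficient for general mechanisms. At $p=\infty$, they obtain asymptotically at most half of the optimal gain.

For large effective budgets, the GG distribution is a good scalar channel (Appendix H).

**Corollary 12.** Let $1<p<\infty$ and $\ell(s,y)=|s-y|^p$. For all $\lambda>0$,
$$(\lambda+q\pi/2)^{-p}\le R(\lambda)\le\lambda^{-p}.$$
The upper bound is witnessed in Eqn (4) by the BIT GG channel of order $p$ and scale $b=p^{1/p}/\lambda$.

The value $\lambda^{-p}$ is also the limiting risk of $l_p$-norm noise [6]. The lower bound shows that bounding can improve on it only by a relative amount $O(1/\lambda)$.

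For comparison, take an integer $p\ge2$ and set each coordinate sensitivity to $\Delta$, as one must if only the $l_p$ GS is known. The scale prescribed in [3] for the truncated GG mechanism then satisfies $b^p\ge p2^pr\Delta/\epsilon=p2^pr^{1/p}/\lambda$. It diverges at fixed $\lambda$, so each released coordinate tends to the uniform law on $J$.

## 5 Discussion

We reduced the high-dimensional minimax problem for bounded statistics with given $l_p$ GS to a problem about one pair of scalars. The same stability condition is forced by pure DP and is sufficient to turn a product channel into a pure-DP mechanism at asymptotically no cost.

The results have several limits. The lower bound concerns mechanisms satisfying Eqn (1), and an algorithm that uses further structure of a particular query may do better. Theorem 4 gives no rate of convergence in $r$ and does not cover $p=1$ or unequal ranges. We have not computed $\lambda_0$ or solved Eqn (4) at intermediate budgets. We also do not know how to sample efficiently from the envelope mechanism.

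# Appendix

## A Proof of Lemma 3

(a) Replacing $S'$ by $\mathrm{cl}(S')$ increases neither term on the right of Eqn (3). Rounding it to a fine grid does not increase the first term and changes the second arbitrarily little.

(b) Let $Y_1=g(Y)$, and let $S'$ be jointly distributed with $(S,Y_1)$. Realize $S'$ conditionally independently of $Y$ given $(S,Y_1)$. Data processing gives $I(S';Y\mid Y_1)\le I(S;Y\mid Y_1)<\infty$. By the chain rule,
$$I(S;Y_1)-I(S';Y_1)\le I(S;Y)-I(S';Y)\le\lambda\|S-S'\|_{L^p}.$$
The last assertion follows by rounding $Y$, since $\ell$ is uniformly continuous. ∎

## B Proof of the lower bound in Theorem 4

Fix $\mu$ and $\eta>0$. Along a subsequence of dimensions, choose mechanisms whose risks tend to $\liminf R_r$. Round their outputs coordinatewise to a fixed finite set $\mathcal Y\subset J$, changing the loss by at most $\eta$. The resulting mechanisms $M$ still satisfy Eqn (2).

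Let $\mathbf S\sim\mu^{\otimes r}$ and $\mathbf Y\sim M(\cdot\mid\mathbf S)$, and let $N$ be an independent uniform index. Write the law of $(S_N,Y_N)$ as $\mu\otimes W_r$. Along a further subsequence, $W_r(y\mid\cdot)\to W(y\mid\cdot)$ weakly in $L^2(\mu)$ for each $y$. The limit is a channel, and the integral of every bounded measurable function under $\mu\otimes W_r$ converges to its integral under $\mu\otimes W$. Thus $(S,Y)\sim\mu\otimes W$ has expected loss at most $\liminf R_r+\eta$. It remains to show that this pair is stable.

Let $S'$ take finitely many values in $J$. Let $\Gamma(s'\mid s,y)$ be its conditional law, put $t=\|S-S'\|_{L^p}$, and fix $\gamma>0$. If $p=\infty$, the set of $(s,y)$ at which $\Gamma$ charges $\{|s'-s|>t\}$ is null for $\mu\otimes W$. On that set, redefine $\Gamma$ to round $s$ to a finite grid within distance $\gamma$.

Given $(\mathbf S,\mathbf Y)$, draw $S'_k\sim\Gamma(\cdot\mid S_k,Y_k)$ independently. Then
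$$\limsup\mathrm E|\mathbf S-\mathbf S'|_p\le t+\gamma.$$
This follows from Jensen's inequality if $p<\infty$, and from the construction if $p=\infty$. By Gibbs' inequality and Eqn (2),
$$H(\mathbf Y\mid\mathbf S')\le-\mathrm E\log M(\mathbf Y\mid\mathbf S')\le H(\mathbf Y\mid\mathbf S)+\epsilon+\lambda r\,\mathrm E|\mathbf S-\mathbf S'|_p. \tag{B.1}$$
The chain rule gives
$$I(\mathbf S;\mathbf Y)-I(\mathbf S';\mathbf Y)=I(\mathbf S;\mathbf Y,\mathbf S')-I(\mathbf S';\mathbf S,\mathbf Y), \tag{B.2}$$
and the same identity holds for $(S_N,Y_N,S'_N)$. All terms are finite.

The $S_k$ are independent with a common law, and mutual information is convex in the channel. Hence
$$I(\mathbf S;\mathbf Y,\mathbf S')\ge\sum_kI(S_k;Y_k,S'_k)\ge r\,I(S_N;Y_N,S'_N).$$
The channel from $(\mathbf S,\mathbf Y)$ to $\mathbf S'$ is memoryless, and mutual information is concave in the input law. Hence
$$I(\mathbf S';\mathbf S,\mathbf Y)\le\sum_kI(S'_k;S_k,Y_k)\le r\,I(S'_N;S_N,Y_N).$$
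Combining these bounds with Eqns (B.1) and (B.2) yields
$$I(S_N;Y_N)-I(S'_N;Y_N)\le\epsilon/r+\lambda\,\mathrm E|\mathbf S-\mathbf S'|_p.$$

Mutual information is lower semicontinuous under weak convergence. Also $I(S'_N;Y_N)\to I(S';Y)$, because both variables have fixed finite ranges. Letting $r\to\infty$ and then $\gamma\to0$ proves Eqn (3). Since $\mu$ and $\eta$ were arbitrary, $R(\lambda)\le\liminf R_r$. ∎

## C Proof of Lemma 5

Let $S\sim\mu$ and $G\sim N(0,1)$ be independent. Put $U=S+hG$ and $X=\mathrm{cl}(U)$, with $h>0$ so small that $\mathrm E\sup_y|\ell(S,y)-\ell(X,y)|<\eta/2$.

By Eqn (4) and Lemma 3, there is a channel $V(y\mid x)$ into a finite set $\mathcal Y\subset J$ that makes $(X,Y)$ stable with expected loss below $R(\lambda)+\eta/2$. We may assume that each $y\in\mathcal Y$ has positive probability. Generate $Y$ from $X$ through $V$. The channel from $S$ to $Y$ is
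$$W(y\mid s)=\mathrm E\,V(y\mid\mathrm{cl}(s+hG)).$$
As a Gaussian convolution, it is smooth and positive. Its expected loss is below $R(\lambda)+\eta$.

For every real random variable $U'$, stability of $(X,Y)$ applied to $\mathrm{cl}(U')$ gives
$$I(U;Y)=I(X;Y)\le I(U';Y)+\lambda\|U-U'\|_{L^p}. \tag{C.1}$$
Moreover,
$$I(U;Y)=I(S,G;Y)=I(S;Y)+I(G;Y\mid S), \tag{C.2}$$
and $I(G;Y\mid S)=I(G;S,Y)$ is finite.

*Stability.* Given $S'$, realize it conditionally independently of $G$ given $(S,Y)$, and put $U'=S'+hG$. Then
$$I(U';Y)\le I(S';Y)+I(G;Y\mid S')\le I(S';Y)+I(G;S',Y)\le I(S';Y)+I(G;S,Y).$$
Together with Eqns (C.1) and (C.2), this proves Eqn (3).

*The score.* Let $v=v(S,Y)$ be bounded and $t>0$. Put $G'=G-tv/h$ and $U'=S+hG'=U-tv$. Then $I(U';Y)\le I(S;Y)+I(G';Y\mid S)$.

The quantity $I(G;Y\mid S)$ equals the expected Kullback–Leibler divergence of the law of $G$ given $(S,Y)$ from $N(0,1)$. The corresponding expected divergence for $G'$ is at least $I(G';Y\mid S)$. Given $(S,Y)$, the variable $G'$ is a translate of $G$, so the two have the same conditional differential entropy. Therefore
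$$I(G';Y\mid S)\le I(G;Y\mid S)+\tfrac12\mathrm E(G'^2-G^2).$$
Eqns (C.1) and (C.2) now give
$$\frac th\,\mathrm E[vG]-\frac{t^2}{2h^2}\,\mathrm Ev^2\le\lambda t\|v\|_{L^p}.$$
Dividing by $t$ and letting $t\to0$ gives $\mathrm E[vG/h]\le\lambda\|v\|_{L^p}$.

Differentiating the Gaussian convolution shows that $\xi=\partial_s\log W(Y\mid S)$ equals $\mathrm E[G/h\mid S,Y]$. This variable is bounded. Taking $v=\mathrm{sgn}(\xi)|\xi|^{q-1}$ proves $\|\xi\|_{L^q}\le\lambda$. ∎

## D Proof of Lemma 7

Let $(S,Y)\sim\mu\otimes W$. Put $g(s,y)=\log W(y\mid s)$ and $H_0=H(Y\mid S)=-\mathrm Eg(S,Y)$. Choose $K>0$ with $|\partial_s^2g|\le2K$. We shrink $a$ several times, which preserves the properties already obtained.

*Nearby inputs.* Let $t=|\mathbf u-\mathbf s|_p$. Coordinates differ by at most $2$, so $|\mathbf u-\mathbf s|_2^2\le2t^{\min(p,2)}$. Taylor's theorem and Hölder's inequality give
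$$\frac1r\log\frac{P(\mathbf y\mid\mathbf u)}{P(\mathbf y\mid\mathbf s)}\le t\Big(\int|\partial_sg|^q\,\mathrm d\nu_{\mathbf u,\mathbf y}\Big)^{1/q}+2Kt^{\min(p,2)}.$$
By Lemma 5, if $a$ is small, the first term is at most $t(\lambda+\lambda')/2$ for typical $(\mathbf u,\mathbf y)$. Since $p>1$, there is $t_0\in(0,1)$ such that the second is at most $t(\lambda'-\lambda)/2$ for $t\le t_0$. Hence
$$P(\mathbf y\mid\mathbf u)e^{-\lambda'rt}\le P(\mathbf y\mid\mathbf s)\quad\text{if }(\mathbf u,\mathbf y)\text{ is typical and }t\le t_0. \tag{D.1}$$

Put $\gamma=(\lambda'-\lambda)t_0/3$. Shrink $a$ so that
$$|r^{-1}\log P(\mathbf y\mid\mathbf u)+H_0|\le\gamma\quad\text{for typical }(\mathbf u,\mathbf y). \tag{D.2}$$
If $(\mathbf s,\mathbf y)$ is also typical, the inequality in Eqn (D.1) extends to $t>t_0$, because $2\gamma\le\lambda't_0$. It is an equality at $\mathbf u=\mathbf s$. This proves (a).

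*Counting outputs.* For $t\in[0,3]$, let $\mathcal A(\mathbf s,t)$ consist of those $\mathbf y$ for which $(\mathbf u,\mathbf y)$ is typical for some $\mathbf u$ with $|\mathbf u-\mathbf s|_p\le t$. We claim that, for small $a$ and large $r$,
$$|\mathcal A(\mathbf s,t)|\le e^{r(H_0+\lambda t+\gamma)}\quad\text{for all }\mathbf s\text{ and }t. \tag{D.3}$$

Round $\mathbf s$ to a vector $\bar{\mathbf s}$ on a fixed finite grid, with coordinatewise error at most $\gamma/(3\lambda)$. If $a$ is small enough, every $\mathbf y\in\mathcal A(\mathbf s,t)$ has empirical conditional entropy given $\bar{\mathbf s}$ at most $H_0+\lambda t+2\gamma/3$.

To see this, suppose there is a sequence of counterexamples with $a\to0$. Pass to a subsequence along which $t\to t_*$ and the empirical laws of $(u_k,y_k,\bar s_k)$ converge weakly, say to the law of $(S,Y,S')$. Then $(S,Y)\sim\mu\otimes W$. Lower semicontinuity of the norm, valid also for $p=\infty$, gives $\|S-S'\|_{L^p}\le t_*+\gamma/(3\lambda)$. Continuity of entropy on finite sets gives $H(Y\mid S')\ge H_0+\lambda t_*+2\gamma/3$. But stability says $H(Y\mid S')\le H_0+\lambda\|S-S'\|_{L^p}$, a contradiction.

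There are polynomially many joint types of $(\bar{\mathbf s},\mathbf y)$. For fixed $\bar{\mathbf s}$, a joint type with conditional entropy $H_1$ contains at most $e^{rH_1}$ sequences $\mathbf y$ [16]. This proves Eqn (D.3).

*Distant inputs.* Fix $\mathbf s$. By Eqn (D.1), $w(\mathbf y\mid\mathbf s)$ can exceed $P(\mathbf y\mid\mathbf s)$ only through typical pairs $(\mathbf u,\mathbf y)$ with $|\mathbf u-\mathbf s|_p>t_0$. If there are such pairs, let $\tau(\mathbf y)\in[t_0,2]$ be the infimum of these distances. By Eqn (D.2),
$$(w(\mathbf y\mid\mathbf s)-P(\mathbf y\mid\mathbf s))_+\le e^{r(-H_0+\gamma-\lambda'\tau(\mathbf y))}.$$
Group the outputs according to $\tau(\mathbf y)\in[t,t+1/r)$, for $t=t_0,t_0+1/r,\dots$. There are at most $2r+1$ groups, and each is contained in $\mathcal A(\mathbf s,t+1/r)$. By Eqn (D.3), each contributes at most
$$e^{\lambda+r(2\gamma-(\lambda'-\lambda)t)}\le e^{\lambda-\gamma r}.$$
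This proves (b). ∎

## E Proof of Lemma 9 and of the upper bound in Theorem 4

Lipschitz constants in this appendix refer to $|\cdot|_p$. For $z=(j,\mathbf y)$, put
$$\bar P(z\mid\mathbf s)=\pi_j(\mathbf s)P_j(\mathbf y\mid\mathbf s),\qquad\bar w(z\mid\mathbf s)=\pi_j(\mathbf s)w_j(\mathbf y\mid\mathbf s).$$
Since $d(\mu_{\mathbf s},\mu_{\mathbf s'})\le|\mathbf s-\mathbf s'|_p$, each $\log\pi_j$ is $2\sqrt r$-Lipschitz. By the covering property, at least one unnormalized weight in Definition 8 equals $1$. Thus $\pi_j(\mathbf s)\le e^{-\alpha_j\sqrt r}$ whenever $d(\mu_{\mathbf s},\mu_j)\ge2\alpha_j$. By Eqn (5), the worst-case risk of $\bar P$ is at most $R(\lambda)+\eta+o(1)$.

Under $P_j(\cdot\mid\mathbf s)$, the distance $d(\nu_{\mathbf s,\mathbf Y},\mu_{\mathbf s}\otimes W_j)$ tends to zero in probability, uniformly in $\mathbf s$. Indeed, the 1-Lipschitz functions on $J^2$ that vanish at the origin have finite nets in the uniform norm, and Chebyshev's inequality applies to each member of a net.

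Let $\mathcal B(\mathbf s)$ be the set of $(j,\mathbf y)$ for which $(\mathbf s,\mathbf y)$ is not typical for $(\mu_j,W_j,a_j)$. The preceding observations and Eqn (5) give $\sup_{\mathbf s}\bar P(\mathcal B(\mathbf s)\mid\mathbf s)\to0$. By Lemma 7(b),
$$\beta_r:=\sup_{\mathbf s}\sum_{z\in\mathcal B(\mathbf s)}\big(\bar P(z\mid\mathbf s)+\bar w(z\mid\mathbf s)\big)\to0.$$
Outside $\mathcal B(\mathbf s)$ we have $\bar w=\bar P$, by Lemma 7(a). Hence $|Z-1|\le\beta_r$ and $\sum_z|\bar w/Z-\bar P|\le2\beta_r$. This proves the convergence of $Z$ and the risk bound.

There is a constant $K$, independent of $r$, such that $\log\bar P(z\mid\cdot)$ is $Kr$-Lipschitz. The same holds for $\log\bar w(z\mid\cdot)$ unless $\bar w(z\mid\cdot)\equiv0$. Typicality is an open condition and there are finitely many $z$. So, for $\mathbf s'$ sufficiently near $\mathbf s$, we have $\mathcal B(\mathbf s')\subset\mathcal B(\mathbf s)$, and
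$$Z(\mathbf s')-1=\sum_{z\in\mathcal B(\mathbf s)}\big(\bar w(z\mid\mathbf s')-\bar P(z\mid\mathbf s')\big).$$
Consequently $|Z(\mathbf s')-Z(\mathbf s)|\le\beta_r(e^{Kr|\mathbf s-\mathbf s'|_p}-1)$ for such $\mathbf s'$. The function $Z$ is Lipschitz, and its slope at every point is therefore at most $Kr\beta_r$. Integrating along segments shows that $\log Z$ has Lipschitz constant at most $Kr\beta_r/(1-\beta_r)=o(r)$. This proves Lemma 9.

Now fix $\lambda''>\lambda'$. For large $r$, the logarithms of the nonzero probabilities in Eqn (6) are $\lambda''r$-Lipschitz. Run the mechanism on $\theta\mathbf s$, where $\theta=\lambda/\lambda''$. The resulting mechanism satisfies Eqn (1), and its risk is at most
$$R(\lambda)+\eta+o(1)+\max_{s,y}|\ell(s,y)-\ell(\theta s,y)|.$$
Let $r\to\infty$, and then let $\eta\to0$ and $\lambda',\lambda''\downarrow\lambda$. We obtain $\limsup R_r\le R(\lambda)$. ∎

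## F Proof of Theorem 10

The series in Eqn (7) shows that $C(\rho)\ge\rho^2/2$, that $C(\theta\rho)\le\theta^2C(\rho)$ for $\theta\in[0,1]$, and that $x\mapsto C(\sqrt x)$ is convex.

For finite $p$, put $\psi=-\varphi'/2$ and $A=A_p$. By Eqn (8), $\varphi$ is concave and $2^p$-Lipschitz, and it vanishes at $0$ and $1$. Hence $\psi$ is nondecreasing, $|\psi|\le2^{p-1}$, and
$$\int_0^1\psi^2=A^2,\qquad\int_u^1\psi=-\int_0^u\psi=\frac{\varphi(u)}2. \tag{F.1}$$
By differentiation,
$$\max_{0<u\le1}u^{-1/p}(u-u^2/2)=\kappa_p\ge\tfrac12, \tag{F.2}$$
with the maximum at $u=2/(q+1)$. Implied constants below depend only on $p$. We set $\mathrm{sgn}(0)=1$.

### Lower bounds on $R(\lambda)$

Let $S$ be uniform on $\{-1,1\}$, and let $(S,Y)$ be stable with $Y$ finitely valued. Put $m=\mathrm E[S\mid Y]$ and $\rho=(\mathrm Em^2)^{1/2}$. The expected loss is at least $1-\rho^2$. Taking $S'=0$ gives
$$\rho^2/2\le C(\rho)\le\mathrm E\,C(m)=I(S;Y)\le\lambda. \tag{F.3}$$
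This proves the lower bound in (a). It also shows that $\rho\to0$ as $\lambda\to0$, uniformly over stable pairs.

Now let $p<\infty$ and assume $0<\rho<1$. Realize $S$ as $\mathrm{sgn}(m-V)$, where $V$ is uniform on $J$ and independent of $Y$. Let $F$ be the distribution function of $m$, and let $z(v)$ be the minimizer in Eqn (8) for $u=F(v)$. For almost every $v$, we have $\Pr(S=-1\mid V=v)=F(v)$. Eqn (F.1), Fubini's theorem and the Cauchy–Schwarz inequality give
$$\mathrm E|S-z(V)|^p=\frac12\int_{-1}^1\varphi(F(v))\,\mathrm dv=\int_0^1\psi(u)F^{-1}(u)\,\mathrm du\le A\rho.$$

Put $\tau=\sqrt\rho$. Let $\tilde z(v)=z(v)$ for $|v|\le\tau$, and $\tilde z(v)=-\mathrm{sgn}(v)$ otherwise. In the second case, $S\ne\tilde z(V)$ requires $\tau<|V|\le|m|$. That event has probability $\mathrm E(|m|-\tau)_+\le\rho^{3/2}$. Thus
$$\mathrm E|S-\tilde z(V)|^p\le A\rho+2^p\rho^{3/2}.$$

Toss an independent coin with success probability $u=2/(q+1)$. Put $S'=\tilde z(V)$ on success and $S'=S$ otherwise. Let $\mathcal E$ be the event that the coin succeeds and $|V|\le\tau$. This event is independent of $Y$, and given $\mathcal E$, so is $S'$.

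Given the complement of $\mathcal E$, the variable $S'$ takes the values $\pm1$. Its conditional mean given $Y$ is then $\theta m$, where $\theta=(1-u)/(1-u\tau)\le1$. Therefore
$$I(S';Y)\le I(S';Y\mid\mathbf 1_{\mathcal E})\le\mathrm E\,C(\theta m)\le\theta^2I(S;Y).$$
Stability and Eqn (F.3) yield
$$(1-\theta^2)\rho^2/2\le\lambda u^{1/p}(A\rho+2^p\rho^{3/2})^{1/p}.$$
As $\lambda\to0$ we have $\theta\to1-u$, so Eqn (F.2) gives $\lambda\ge(1-o(1))B_p\rho^{2-1/p}$. This is the lower bound on $R(\lambda)$ in (b).

### Upper bounds: the common construction

For (a), define $\rho$ by $C(\rho)=\lambda$. For (b), fix $\eta>0$ and define $\rho$ by $\lambda=(1+\eta)B_p\rho^{2-1/p}$. We take $\rho$ small, and all estimates are uniform in the law $\mu$ of $S$.

Put $x=1-\mathrm{Var}(S)=\mathrm E(1-S^2)+(\mathrm ES)^2$. If $x\ge\rho^2$, the constant output $\mathrm ES$ is stable and has loss at most $1-\rho^2$. Assume from now on that $x<\rho^2$.

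Let $\sigma=\mathrm{sgn}(S)$, $f(s)=\mathrm{cl}(2s)$, $c=\mathrm Ef(S)$ and $f_0=f-c$. We have $\mathrm E|\sigma-S|\le x$, and $f(S)$ lies between $S$ and $\sigma$. It follows that
$$|c|,\,|\mathrm E\sigma|\le2\sqrt x,\quad\mathrm E[Sf_0(S)]\ge1-3x,\quad\mathrm E[\sigma f_0(S)]\ge1-5x,\quad\Pr(|S|\le t)\le\frac x{1-t}\ \ (t<1). \tag{F.4}$$

Let $T$ be a bounded function on $[0,1]$ with $\int T=0$ and $\int T^2=1$, and let $0<\rho'\le\rho$. Both are chosen below. Given $S=s$, draw $Y\in[0,1]$ with density
$$1+\rho'f_0(s)T(y).$$
Then $Y$ is uniform and $\mathrm E[T(Y)\mid S]=\rho'f_0(S)$. We will show that $(S,Y)$ is stable and release a function of $Y$, as Lemma 3 allows.

Fix $S'\in J$, and write $t=\|S-S'\|_{L^p}$, $I=I(S;Y)$ and $I'=I(S';Y)$. Gibbs' inequality gives
$$I'\ge\mathrm E\log(1+h(S',Y))\quad\text{whenever }|h|\le\tfrac12\text{ and }\int_0^1h(z,y)\,\mathrm dy\le0\text{ for all }z. \tag{F.5}$$
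Taking $h(z,y)=\rho'f_0(z)T(y)$, we obtain
$$I-I'\le O(\rho)\,\mathrm E|f(S)-f(S')|. \tag{F.6}$$
Note that $f(S)=f(S')$ if $|S|>3/4$ and $|S-S'|\le1/4$.

### Upper bound in (a)

Take $T(y)=\mathrm{sgn}(y-1/2)$ and $\rho'^2=\rho^2-x/2$. For small $\rho$, the best affine predictor of $S$ from $T(Y)$ lies in $J$. By Eqn (F.4), its loss is at most
$$1-x-\rho'^2(1-6x)\le1-\rho^2-x/2+6x\rho^2\le1-\rho^2.$$

By convexity of $C$,
$$I=\mathrm E\,C(\rho'f_0(S))\le\tfrac{1+c}2C(\rho'(1-c))+\tfrac{1-c}2C(\rho'(1+c)).$$
The right side is even in $c$, with second derivative $O(\rho^2)$. Hence $I\le C(\rho')+O(\rho^2x)$. Since $C(\rho')\le\lambda(1-x/(2\rho^2))$ and $\lambda\ge\rho^2/2$, for small $\rho$ we get
$$I\le\lambda t_1,\qquad t_1=1-x/(4\rho^2).$$
We check Eqn (3) in three ranges.

*Range $t\ge t_1$.* The last display suffices.

*Range $1/4<t<t_1$.* By Eqn (F.4), $\Pr(\mathrm{sgn}(S')\ne\sigma)\le\Pr(|S|\le t)\le4\rho^2$. Eqn (F.5) with $h(z,y)=\rho'\,\mathrm{sgn}(z)T(y)$ gives
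$$I'\ge\rho'\,\mathrm E[\sigma T(Y)]-\rho'^2/2-O(\rho^3)\ge\rho'^2/2-O(\rho^3).$$
Since $I\le\rho'^2/2+O(\rho^4)$, we have $I-I'\le O(\rho^3)\le\lambda/4\le\lambda t$.

*Range $t\le1/4$.* Eqns (F.4) and (F.6) give $I-I'\le O(\rho)\cdot2t\cdot4\rho^2\le\lambda t$.

Thus $R(\lambda)\le1-\rho^2$ for all $\rho$ below an absolute constant.

### Upper bound in (b)

Take $T=\psi/A$ and $\rho'=\rho$. For small $\rho$, the output $\rho T(Y)$ lies in $J$. By Eqn (F.4), its loss is at most $1-\rho^2+6\rho^4$. Expanding $(1+w)\log(1+w)$ at $w=\rho f_0(s)T(y)$ gives $I\le\rho^2/2+O(\rho^3)$.

Define $u$ by $t^p=uA\rho$, so that
$$\lambda t=(1+\eta)\kappa_pu^{1/p}\rho^2.$$
We again check Eqn (3) in three ranges.

*Range $u\ge1$.* Since $\kappa_p\ge1/2$, we have $I\le\lambda t$ for small $\rho$.

*Range $u\le u_0$.* Pointwise,
$$|f(S)-f(S')|\le2|S-S'|\mathbf 1\{|S|\le3/4\}+2\cdot4^p|S-S'|^p.$$
Eqns (F.4) and (F.6) and Hölder's inequality give
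$$I-I'\le O(\rho)\,(t\rho^{2/q}+t^p)=O(\rho^{1/q}+u^{1/q})\,\rho^{2-1/p}\,t.$$
This is at most $\lambda t$ for a suitable constant $u_0=u_0(p)\in(0,1)$ and small $\rho$.

*Range $u_0<u<1$.* Define
$$\chi(z,y)=A^{-1}\max\{\psi(y)-(1-z)^p,\ -\psi(y)-(1+z)^p\}.$$
Since $\psi$ is nondecreasing, for each $z$ there is $y_0\in[0,1]$ such that the first term attains the maximum for $y>y_0$ and the second for $y<y_0$. By Eqns (F.1) and (8),
$$A\int_0^1\chi(z,y)\,\mathrm dy=\varphi(y_0)-y_0(1+z)^p-(1-y_0)(1-z)^p\le0.$$

The function $\chi$ is bounded and Lipschitz in $z$. Also $\chi(\pm1,y)=\pm T(y)$, because $|\psi|\le2^{p-1}$. Since $\mathrm E|\sigma-S'|\le x+t=o(1)$, we have $\mathrm E\chi(S',Y)^2=1+o(1)$. Moreover, $\mathrm E|\sigma-S'|^p\le t^p+O(x)$, so
$$\mathrm E\chi(S',Y)\ge\mathrm E[\sigma T(Y)]-A^{-1}\mathrm E|\sigma-S'|^p\ge(1-u)\rho-O(\rho^2).$$
Eqn (F.5) with $h=(1-u)\rho\chi$ now gives $I'\ge(1-u)^2\rho^2/2-o(\rho^2)$, uniformly in this range. By Eqn (F.2),
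$$I-I'\le(u-u^2/2)\rho^2+o(\rho^2)\le\kappa_pu^{1/p}\rho^2+o(\rho^2)\le\lambda t$$
for small $\rho$.

Therefore $R(\lambda)\le1-\rho^2+6\rho^4$ for small $\lambda$. Letting $\eta\to0$ completes the proof. ∎

## G Proof of Lemma 11

Put $a=\min(2,q)$, and let $\mathbf S$ be uniform on $\{-1,1\}^r$. Let $m_k$ be the conditional mean of $S_k$ given the unprocessed output and all other coordinates of $\mathbf S$. Every post-processing has worst-case risk at least
$$1-\frac1r\sum_k\mathrm Em_k^2\ge1-\frac1r\sum_k\mathrm E|m_k|^a. \tag{G.1}$$

(a) Let $M_k$ be the $k$th channel, and put $2\lambda_k=\sup_Q|\log(M_k(Q\mid1)/M_k(Q\mid-1))|$, over events of positive probability. Then $|m_k|\le\tanh\lambda_k\le\lambda_k$.

Take positive numbers $d_k$ with $\|\mathbf d\|_p\le\Delta$. Cut $J$ into $\lceil2/d_k\rceil\le(2+\Delta)/d_k$ equal steps. For some step, suitably oriented, and some event $Q_k$, the log probability ratio is at least $2\lambda_kd_k/(2+\Delta)$, up to an arbitrarily small error. Apply Eqn (1) to these steps simultaneously and to the event $\prod_kQ_k$. This gives $\sum_k\lambda_kd_k\le\epsilon(1+\Delta/2)$.

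By duality, $|(\lambda_k)|_a\le|(\lambda_k)|_q\le\lambda(1+\Delta/2)$. Since $\Delta=\epsilon/(\lambda r^{1/q})\to0$, Eqn (G.1) proves the claim.

(b) Write the noise density as $f=e^{-V}$. The hypothesis gives $|\nabla V|_q\le\lambda$ almost everywhere. Let $f_\pm$ be the translates of $f$ by $\pm1$ in coordinate $k$, and put $\bar f=(f_++f_-)/2$ and $g_\pm=f_\pm^{1/a}$. Concavity of $x^{a-1}$ and the power mean inequality give
$$|f_+-f_-|\le a\,|g_+-g_-|\,\bar f^{\,1-1/a}.$$
Therefore
$$\mathrm E|m_k|^a=\int\bar f\,\Big|\frac{f_+-f_-}{2\bar f}\Big|^a\le\Big(\frac a2\Big)^a\int|g_+-g_-|^a\le a^a\int|\partial_kf^{1/a}|^a=\int f\,|\partial_kV|^a.$$
The average over $k$ is at most $\lambda^a$, and Eqn (G.1) applies. ∎

## H Proof of Corollary 12

*Upper bound.* Let $E$ be independent of $S$, with density proportional to $e^{-|x/b|^p}$ and $b=p^{1/p}/\lambda$. Then $\|E\|_{L^p}=1/\lambda$. Put $Y=S+E$, and write $h$ for differential entropy. The GG law maximizes $h$ among laws with a given $p$th absolute moment [17]. So, for finitely valued $S'$,
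$$I(S;Y)-I(S';Y)=h(Y\mid S')-h(E)\le\log\frac{\|Y-S'\|_{L^p}}{\|E\|_{L^p}}\le\log(1+\lambda\|S-S'\|_{L^p}).$$
Thus $(S,Y)$ is stable. By Lemma 3, so is $(S,\mathrm{cl}(Y))$, and its expected loss is at most $\lambda^{-p}$.

*Lower bound.* We use the van Trees argument [18] with a version of the cosine prior for the bounded normal mean [19]. Let $\mu$ have density $g(s)\propto\cos^q(\pi s/2)$ on $J$. Then
$$\|g'(S)/g(S)\|_{L^q}=\frac{q\pi}2\left(\frac{\int_J|\sin(\pi s/2)|^q\,\mathrm ds}{\int_J\cos^q(\pi s/2)\,\mathrm ds}\right)^{1/q}=\frac{q\pi}2.$$
Take $W$ from Lemma 5. Since $g(\pm1)=0$, integration by parts and Hölder's inequality give
$$1=\sum_y\int_J(y-s)\,\partial_s\big(g(s)W(y\mid s)\big)\,\mathrm ds\le\|Y-S\|_{L^p}\,(\lambda+q\pi/2).$$
Hence $R(\lambda)+\eta>(\lambda+q\pi/2)^{-p}$ for every $\eta>0$. ∎

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

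[2] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[3] F. Liu, "Generalized Gaussian mechanism for differential privacy," arXiv:1602.06028, 2016.

[4] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM J. Comput.*, vol. 41, 2012.

[5] Q. Geng and P. Viswanath, "The optimal mechanism in differential privacy," arXiv:1212.1186, 2012.

[6] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[7] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: the sparse and approximate cases," *STOC*, 2013.

[8] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," arXiv:1501.06095, 2015.

[9] J. Dong, W. J. Su, and L. Zhang, "A central limit theorem for differentially private query answering," *NeurIPS*, 2021.

[10] W. Wang, L. Ying, and J. Zhang, "On the relation between identifiability, differential privacy, and mutual-information privacy," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

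[11] A. Padakandla, P. R. Kumar, and W. Szpankowski, "The trade-off between privacy and fidelity via Ehrhart theory," arXiv:1803.03611, 2018.

[12] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," arXiv:1810.12518, 2018.

[13] J. Fitzsimons, "Pure-DP statistical query release at the conjectured square-root rate," arXiv:2607.20418, 2026.

[14] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[15] A. De, "Lower bounds in differential privacy," *TCC*, 2012.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

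[19] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.
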